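\documentclass[10pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfk}{\mathbf{k}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\rmr}{\mathrm{r}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{\LARGE \bf A Short Proof of Practical Output Regulation for\\ Inverse Learning-Based Control of Lipschitz NARX Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
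In this paper, we give a short, self-contained proof of the main theorem of Jang \emph{et al.} (arXiv:2603.10292), which certifies practical output regulation by a learned inverse model when two data-dependent set conditions hold.
Instead of estimating the error between the learned and the true inverse model, we compare the applied input with a recorded input.
The proof then consists of the Cauchy--Schwarz inequality for one Gram matrix and one induction on time.
It requires noise-free data, a known Lipschitz constant of the system, and a continuous, isotropic, decreasing, strictly positive definite kernel.
It requires neither a true inverse model nor a bound on its norm.
The original theorem, with its original sets and constants, is a special case.
The proof also avoids an intermediate claim on nested balls, which we show can fail.
\end{abstract}

\section{Introduction}

Data-driven control of a nonlinear system must draw conclusions about infinitely many states from finitely many measurements.
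Continuity is a common way to do so.
For example, \cite[Theorem~1]{Yang24} uses a Lipschitz constant to pull a target ball back along a recorded transition, with the recorded input replayed.
Chain policies likewise attach recorded control signals to balls of initial states; see \cite{Ouyang26} and the references therein.
The underlying backward recursion of target sets is classical \cite{BertRhod71}.

Another line of work learns an \emph{inverse model}, which returns the input that produces a requested output, and uses it as the controller \cite{Tana17,Kim22}.
Jang \emph{et al.} \cite{Jang26} learn such a model by kernel interpolation and select its reference points from the data through a backward recursion of unions of balls.\footnote{They attribute the state feedback version of this selection, and the error bound that they use, to their reference [33]. We know that work only through the account in \cite{Jang26}.}
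Their main result \cite[Theorem~2]{Jang26} is a verifiable condition for practical output regulation of nonlinear autoregressive exogenous (NARX) systems.

The proof in \cite{Jang26}, which is the only one we know of, passes through eight auxiliary statements.
It starts from an imported interpolation error bound, for which the true inverse model must lie in a reproducing kernel Hilbert space (RKHS) with a known norm bound.
It then derives input, output, and state bounds, underestimates backward reachable sets, and plans a chain of nested balls.

In this paper, we shorten this argument by two observations.
First, the controller only needs to apply nearly the recorded input near a recorded state.
This is a property of the interpolant, which is a known function, so no approximation theory is needed (Lemma~\ref{lem:input}).
Second, if the reference point is chosen from the current state, then reaching the target and remaining in it follow from the same induction, and no chain is needed (Theorem~\ref{thm:main}).
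For noise-free data and the kernels specified in Section~\ref{sec:ki}, the only constant that must be known beforehand is thus a Lipschitz constant of the system.
Corollary~\ref{cor:orig} recovers the theorem with the constants of \cite{Jang26}.

The controller, the sets, and the sufficient condition are those of \cite{Jang26}, and our one-step estimate condenses their Propositions~1 and~2.
Lemma~\ref{lem:input} is a matrix form of the textbook continuity estimate for RKHS functions \cite[Chapter~4]{SteiChri08}; computable continuity bounds for kernel regressors also appear in \cite{Lede19}.
Our contribution is to show that these ingredients suffice.
This also resolves two difficulties in the original argument.
Its assumptions on the inverse model cannot hold together for unrestricted inputs (Remark~\ref{rem:conflict}), and its chain of nested balls need not exist (Section~\ref{subsec:ex}).

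Section~\ref{sec:prob} states the problem, and Section~\ref{sec:ki} bounds the input.
Section~\ref{sec:control} proves the theorem.
Section~\ref{sec:ex} contains two examples, on which the proof does not depend, and Section~\ref{sec:conc} concludes.

\emph{Notation:}
We write $\bbN$ for the positive integers, $\|\cdot\|$ for the Euclidean norm, and $\calB(x,r)$ for the closed ball with center $x$ and radius $r\ge0$.
Semicolons stack vectors, and $v_{[a,b]}:=[v(a);\cdots;v(b)]$, which is empty if $a>b$.
A function $\bbR_{\ge0}\to\bbR_{\ge0}$ is of class $\calK$ if it is continuous, strictly increasing, and zero at zero.
It is of class $\calK_\infty$ if it is also unbounded.

\section{Problem Formulation}\label{sec:prob}

We study a NARX system of known order $n\in\bbN$ with scalar input $u$ and scalar output $y$:
\begin{equation}\label{eq:sys}
 y(t+1)=f(\zeta(t),u(t)),\qquad
 \zeta(t):=[y_{[t-n+1,t]};u_{[t-n+1,t-1]}]\in\bbR^{2n-1}.
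\end{equation}
The augmented state $\zeta(t)$ is updated by deleting the oldest output and the oldest input from $[\zeta(t);u(t);y(t+1)]$ and reordering the rest.
Hence
\begin{equation}\label{eq:shift}
 \zeta(t+1)=P\,[\zeta(t);u(t);y(t+1)]
\end{equation}
for a fixed matrix $P$ with $\|Pv\|\le\|v\|$ for all $v$.
The function $f$ is unknown, apart from the following.

\begin{asm}\label{asm:lip}
The function $f:\bbR^{2n}\to\bbR$ is Lipschitz with a known constant $L_f$.
\end{asm}

We are given $N$ noise-free transitions $y_i^+=f(\zeta_i,u_i)$, and we set
\begin{equation*}
 \xi_i:=[y_i^+;\zeta_i],\qquad
 \zeta_i^+:=P\,[\zeta_i;u_i;y_i^+],\qquad
 \calD:=\{(\xi_i,u_i)\}_{i=1}^N .
\end{equation*}
As in \cite{Jang26}, the points $\xi_i$ are pairwise distinct.
The controller is
\begin{equation}\label{eq:ctrl}
 u(t)=\hat c([y_\rmr(t+1);\zeta(t)]),
\end{equation}
where $\hat c$ is learned from $\calD$ and the reference point $y_\rmr(t+1)$ is one of the recorded outputs $y_i^+$.
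Given $\delta>0$, we want to certify, for some $\kappa\in\bbN$, that
\begin{equation}\label{eq:goal}
 |y(t)|\le\delta\qquad\forall t\ge\kappa .
\end{equation}

\section{Inverse Model Identification and Input Bounds}\label{sec:ki}

\subsection{The interpolant}

Let $k(\xi,\xi')=\bar k(\|\xi-\xi'\|)$ be a kernel on $\bbR^{2n}$ with $\bar k$ nonincreasing.
We take $k$ to be strictly positive definite: its Gram matrices are positive semidefinite, and are positive definite at distinct points.
The kernel interpolant of $\calD$ is
\begin{equation}\label{eq:chat}
 \hat c(\xi):=\bfk(\xi)^\top\bfK^{-1}\bfu,
\end{equation}
where $\bfK:=(k(\xi_i,\xi_j))_{i,j=1}^N$, $\bfk(\xi):=[k(\xi_1,\xi);\cdots;k(\xi_N,\xi)]$, and $\bfu:=[u_1;\cdots;u_N]$.

\subsection{Input bounds}

The closed-loop analysis uses only the following property of $\hat c$.

\begin{defn}
An \emph{input bound} is a continuous nondecreasing function $\gamma_u:\bbR_{\ge0}\to\bbR_{\ge0}$ with $\gamma_u(0)=0$ such that
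\begin{equation}\label{eq:input}
 |\hat c(\xi)-u_i|\le\gamma_u(\|\xi-\xi_i\|)
 \qquad\forall \xi\in\bbR^{2n},\ i=1,\ldots,N .
\end{equation}
\end{defn}

The next lemma computes an input bound from the data alone.

\begin{lem}\label{lem:input}
If $\bar k$ is continuous, then
\begin{equation}\label{eq:omega}
 \omega(\epsilon):=\sqrt{2\,\bfu^\top\bfK^{-1}\bfu\,\big(\bar k(0)-\bar k(\epsilon)\big)}
\end{equation}
is an input bound.
\end{lem}

\begin{proof}
The function $\omega$ is continuous, nondecreasing, and zero at zero.
Let $G$ be the Gram matrix of $\xi_1,\ldots,\xi_N,\xi$.
Put $a:=[\bfK^{-1}\bfu;0]$ and $b:=e_{N+1}-e_i$, where $e_j$ is the $j$-th unit vector.
Since $Ga=[\bfu;\hat c(\xi)]$,
\begin{equation*}
 b^\top Ga=\hat c(\xi)-u_i,\qquad
 a^\top Ga=\bfu^\top\bfK^{-1}\bfu,\qquad
 b^\top Gb=2\bar k(0)-2\bar k(\|\xi-\xi_i\|).
\end{equation*}
As $G$ is positive semidefinite, $(b^\top Ga)^2\le(a^\top Ga)(b^\top Gb)$, which is \eqref{eq:input}.
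\end{proof}

\section{Inverse Learning-Based Control}\label{sec:control}

\subsection{Reference selection and regulation}

Given an input bound $\gamma_u$, define the class $\calK_\infty$ gain
\begin{equation}\label{eq:gamma}
 \gamma(\epsilon):=(1+L_f)\big(\epsilon+\gamma_u(\epsilon)\big).
\end{equation}
Let $\calS_\delta$ be the set of vectors in $\bbR^{2n-1}$ whose $n$-th entry lies in $[-\delta,\delta]$, so that $\zeta(t)\in\calS_\delta$ means $|y(t)|\le\delta$.
For a closed set $\calA\subsetneq\bbR^{2n-1}$ containing $\zeta_i^+$, let $r_i(\calA)$ be the largest $r\ge0$ with $\calB(\zeta_i^+,r)\subset\calA$.
The sets of \cite[Eq.~(35)]{Jang26} are
\begin{equation}\label{eq:sets}
 \calA_\delta^0:=\bigcup_{i:\,\zeta_i^+\in\calS_\delta}\calB\big(\zeta_i^+,r_i(\calS_\delta)\big),\qquad
 \calA_\delta^{j}:=\bigcup_{i:\,\zeta_i^+\in\calA_\delta^{j-1}}\calB\big(\zeta_i,\gamma^{-1}(r_i(\calA_\delta^{j-1}))\big),\quad j\in\bbN .
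\end{equation}
Each is a finite, possibly empty, union of closed balls, and $\calA_\delta^0\subset\calS_\delta$.

\begin{defn}[Selection rule]\label{def:rule}
Fix $\kappa\in\bbN$.
At time $t\ge0$, choose any level $j$ with $1\le j\le\max\{\kappa-t,1\}$ and any index $i$ such that
\begin{equation}\label{eq:rule}
 \zeta_i^+\in\calA_\delta^{j-1}\quad\text{and}\quad
 \gamma(\|\zeta(t)-\zeta_i\|)\le r_i(\calA_\delta^{j-1}).
\end{equation}
Then apply \eqref{eq:ctrl} with $y_\rmr(t+1)=y_i^+$.
\end{defn}

By \eqref{eq:sets}, an index satisfying \eqref{eq:rule} exists exactly when $\zeta(t)\in\calA_\delta^j$.
We can now prove the main result.

\begin{thm}\label{thm:main}
Let Assumption~\ref{asm:lip} hold.
Construct the sets \eqref{eq:sets} from any input bound $\gamma_u$, such as that of Lemma~\ref{lem:input}.
Suppose that, for some $\kappa\in\bbN$,
\begin{equation}\label{eq:suff}
 \zeta(0)\in\calA_\delta^\kappa\quad\text{and}\quad\calA_\delta^0\subset\calA_\delta^1 .
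\end{equation}
Then the selection rule offers a choice at every time, whatever the earlier choices were, and every resulting trajectory satisfies \eqref{eq:goal}.
\end{thm}

\begin{proof}
At $t=0$ the level $j=\kappa$ is available.
Suppose that $(j,i)$ is chosen at time $t$, and put $\epsilon:=\|\zeta(t)-\zeta_i\|$.
The controller evaluates $\hat c$ at distance $\epsilon$ from $\xi_i$, so $|u(t)-u_i|\le\gamma_u(\epsilon)$.
By \eqref{eq:shift}, Assumption~\ref{asm:lip}, and \eqref{eq:rule},
\begin{equation}\label{eq:step}
\begin{split}
 \|\zeta(t+1)-\zeta_i^+\|
 &\le\big\|[\zeta(t)-\zeta_i;\,u(t)-u_i]\big\|+|f(\zeta(t),u(t))-f(\zeta_i,u_i)|\\
 &\le(1+L_f)\big(\epsilon+\gamma_u(\epsilon)\big)
 =\gamma(\epsilon)\le r_i(\calA_\delta^{j-1}).
\end{split}
\end{equation}
Hence $\zeta(t+1)\in\calA_\delta^{j-1}$.
Since $\calA_\delta^0\subset\calA_\delta^1$, this gives $\zeta(t+1)\in\calA_\delta^{j'}$ with $j':=\max\{j-1,1\}\le\max\{\kappa-t-1,1\}$.
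A choice therefore exists at time $t+1$, and by induction at all times.
For $t\ge\kappa-1$ the rule forces $j=1$, so $\zeta(t+1)\in\calA_\delta^0\subset\calS_\delta$.
This is \eqref{eq:goal}.
\end{proof}

\subsection{The original statement}

It remains to check that the gain and the reference points of \cite{Jang26} are special cases of ours.
That paper assumes a true inverse model $c:\bbR^{2n}\to\bbR$, which satisfies $c(\xi_i)=u_i$, has a known Lipschitz constant $L_c>0$, and has norm at most $\Gamma$ in the RKHS $\calH_k$ of $k$.
It takes a class $\calK$ function $\eta$ such that
\begin{equation}\label{eq:eta}
 |c(\xi)-\hat c(\xi)|\le\eta\big(\min\nolimits_i\|\xi-\xi_i\|\big)\qquad\forall\xi\in\bbR^{2n},
\end{equation}
and builds the sets \eqref{eq:sets} from
\begin{equation}\label{eq:orig}
 \gamma_u(\epsilon)=L_c\epsilon+\eta(\epsilon),\qquad
 \gamma_y(\epsilon)=L_f\big(\epsilon+\gamma_u(\epsilon)\big),\qquad
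 \gamma(\epsilon)=\gamma_u(\epsilon)+\gamma_y(\epsilon)+\epsilon .
\end{equation}

The reference points are described there in two ways.
\begin{itemize}
\item In \cite[Algorithm~1]{Jang26}, an index satisfying \eqref{eq:rule} is used at each time, for the smallest level that contains $\zeta(t)$.
No index is prescribed for level $0$, so we read this as the smallest positive level.
\item In \cite[Theorem~1]{Jang26}, indices $i_1,\ldots,i_\kappa$ are fixed in advance, with $\zeta_{i_l}^+\in\calA_\delta^{\kappa-l}$ and radii $s_l:=r_{i_l}(\calA_\delta^{\kappa-l})$ satisfying
\begin{equation}\label{eq:chain}
 \zeta(0)\in\calB(\zeta_{i_1},\gamma^{-1}(s_1)),\qquad
 \calB(\zeta_{i_l}^+,s_l)\subset\calB(\zeta_{i_{l+1}},\gamma^{-1}(s_{l+1})),\quad 1\le l<\kappa .
\end{equation}
The index $i_l$ is used at time $l-1$.
From time $\kappa$ on, the selection is repeated with horizon one.
\end{itemize}

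\begin{cor}[{Theorem~2 of \cite{Jang26}}]\label{cor:orig}
Let Assumption~\ref{asm:lip} hold, and let $c$ be any $L_c$-Lipschitz function, $L_c>0$, with $c(\xi_i)=u_i$ for all $i$.
\begin{enumerate}
\item[(a)] If $\bar k$ is continuous,\footnote{Continuity is tacit in \cite{Jang26}, since without it $\eta$ need not exist. If $N=1$, $u_1\ne0$, and $\bar k$ jumps at $0$, then $\hat c$ is discontinuous at $\xi_1$ while $c$ is continuous. Part (b) does not assume continuity of $\bar k$.} then the known class $\calK$ function $\eta(\epsilon)=L_c\epsilon+\omega(\epsilon)$ satisfies \eqref{eq:eta}.
\item[(b)] Let $\eta$ be \emph{any} class $\calK$ function satisfying \eqref{eq:eta}, and build the sets from \eqref{eq:orig}.
If \eqref{eq:suff} holds, then so does the conclusion of Theorem~\ref{thm:main}.
In particular, \eqref{eq:goal} holds under the first selection above, and under the second for every chain satisfying \eqref{eq:chain}.
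\end{enumerate}
\end{cor}

\begin{proof}
Since $|c(\xi)-u_i|\le L_c\|\xi-\xi_i\|$, the quantities $|\hat c(\xi)-c(\xi)|$ and $|\hat c(\xi)-u_i|$ differ by at most $L_c\|\xi-\xi_i\|$.
Taking $\xi_i$ nearest to $\xi$ and using Lemma~\ref{lem:input} gives (a).
Taking any $i$ and using \eqref{eq:eta} shows that $\gamma_u$ in \eqref{eq:orig} is an input bound.
The gain in \eqref{eq:orig} equals \eqref{eq:gamma}, so Theorem~\ref{thm:main} applies.

The first selection obeys our rule, because the smallest positive level is allowed whenever some level is.
The second obeys it with $j=\max\{\kappa-t,1\}$.
Indeed, if $i_l$ satisfies \eqref{eq:rule} at time $l-1$, as $i_1$ does, then \eqref{eq:step} gives $\zeta(l)\in\calB(\zeta_{i_l}^+,s_l)$, and \eqref{eq:chain} gives \eqref{eq:rule} for $i_{l+1}$.
From time $\kappa$ on, this selection is \eqref{eq:rule} with $j=1$.
\end{proof}

\begin{rem}\label{rem:power}
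The bound $\Gamma$ has not been used.
If it is available, the classical error bound (see \cite[Chapter~11]{Wend04}) gives another choice of $\eta$ in (b).
The function $c-\hat c$ vanishes at the data points, so it is orthogonal to $\hat c$ in $\calH_k$ and has norm at most $\Gamma$.
Its inner product with $k(\cdot,\xi)-k(\cdot,\xi_i)\,k(\xi,\xi_i)/\bar k(0)$ is $c(\xi)-\hat c(\xi)$.
The Cauchy--Schwarz inequality then gives \eqref{eq:eta} with $\eta(\epsilon)=\Gamma\sqrt{\bar k(0)-\bar k(\epsilon)^2/\bar k(0)}$.
This function is of class $\calK$ if $\Gamma>0$ and $\bar k$ is continuous, positive, and strictly decreasing.
\end{rem}

\begin{rem}\label{rem:conflict}
Read literally, Assumptions~1 and~3 of \cite{Jang26} are incompatible for an isotropic kernel.
The former makes $f(\zeta,\cdot)$ injective on $\bbR$ at any feasible $\zeta$, so $c([f(\zeta,u);\zeta])=u$ for all real $u$, and $c$ is unbounded.
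The latter gives $|c(\xi)|=|\langle c,k(\cdot,\xi)\rangle_{\calH_k}|\le\Gamma\,\bar k(0)^{1/2}$.
The numerical example of \cite{Jang26} indicates that inversion over a bounded range of inputs is intended.
Our proof makes no use of this conflict.
Corollary~\ref{cor:orig} asks $c$ to invert the system only at the data points, so it covers that reading as well.
\end{rem}

\subsection{Input delays and multiple channels}

The induction uses the gain only through the inequality $\|\zeta(t+1)-\zeta_i^+\|\le\gamma(\epsilon)$ in \eqref{eq:step}.
Any class $\calK_\infty$ function with this property may therefore replace \eqref{eq:gamma}.
By \eqref{eq:shift}, this includes $\epsilon+\gamma_u(\epsilon)+\gamma_y(\epsilon)$ for every class $\calK$ bound $\gamma_y(\epsilon)$ on $|y(t+1)-y_i^+|$.

In the delayed setting of \cite[Section~IV-C]{Jang26}, $f$ does not depend on $u(t)$.
The first entry of $\xi_i$, which also serves as the reference point, is then the output recorded two steps ahead.
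Lemma~\ref{lem:input} holds for any distinct points $\xi_i$, and now $|y(t+1)-y_i^+|\le L_f\epsilon$.
Thus Theorem~\ref{thm:main} holds with the gain $\gamma_u(\epsilon)+(1+L_f)\epsilon$ used there.

For vector inputs and outputs, apply Lemma~\ref{lem:input} to each input channel, add the resulting bounds, and define $\calS_\delta$ by the norm of the latest output.
The proof of Theorem~\ref{thm:main} is unchanged.

\section{Examples}\label{sec:ex}

\subsection{Regulation without a chain of nested balls}\label{subsec:ex}

Theorem~1 of \cite{Jang26} asserts that a chain \eqref{eq:chain} exists whenever $\zeta(0)\in\calA_\delta^\kappa$.
However, a ball contained in a union of balls need not be contained in any one of them.
In the following example the hypotheses of Corollary~\ref{cor:orig} hold, but there is no chain.

Let $n=1$, $f(\zeta,u)=u$, $L_f=1$, $\delta=1$, and $\bar k(\epsilon)=e^{-\epsilon}$.
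Fix a smooth, compactly supported $c$ that equals the true inverse $[y^+;\zeta]\mapsto y^+$ on $[-6,6]^2$.
It is Lipschitz, and it lies in $\calH_k$, which is the Sobolev space $H^{3/2}(\bbR^2)$ \cite[Chapter~10]{Wend04}.
Remark~\ref{rem:power} and \eqref{eq:orig} give one gain $\gamma$ that is valid for all datasets in this square.
Since $\gamma(\epsilon)\ge2\epsilon$, we have $\rho:=\gamma^{-1}(1)\le1/2$.

Record the transitions $(\zeta_i,u_i,y_i^+)=(l\rho,0,0)$ for all integers $l$ with $|l\rho|\le3$, together with $(5,2,2)$.
Then
\begin{equation*}
 \calA_\delta^0=[-1,1],\qquad
 \calA_\delta^1=\bigcup_{|l\rho|\le3}\calB(l\rho,\rho)\supset[-3,3],\qquad
 5\in\calA_\delta^2 .
\end{equation*}
Hence \eqref{eq:suff} holds for $\zeta(0)=5$ and $\kappa=2$, and our rule ensures $|y(t)|\le1$ for $t\ge2$.
On the other hand, every $\zeta_i^+$ is $0$ or $2$, so any chain would have $s_1\ge1$, whereas $\gamma^{-1}(s_2)=\rho\le1/2$.
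The inclusion in \eqref{eq:chain} is therefore impossible.

\subsection{Comparison of gains}

The numerical example in \cite[Section~V-A]{Jang26} has $\bar k(\epsilon)=e^{-\epsilon^2/16}$ and $c=k(\cdot,\xi_*)$ with $\xi_*=[-3;0;0;0]$.
It uses $L_c=0.22$ and $\eta(\epsilon)=(1-e^{-\epsilon^2/16})^{1/2}$, so that $\eta(\epsilon)\le\epsilon/4$.
Here $\bfu=\bfk(\xi_*)$, and a Schur complement in the Gram matrix of $\xi_1,\ldots,\xi_N,\xi_*$ gives $\bfu^\top\bfK^{-1}\bfu\le1$.
For every dataset from this system, therefore,
\begin{equation*}
 \omega(\epsilon)\le\sqrt2\,\eta(\epsilon)\le\eta(\epsilon)+\tfrac{\sqrt2-1}{4}\,\epsilon\le\eta(\epsilon)+L_c\epsilon .
\end{equation*}
A smaller gain leaves $\calA_\delta^0$ unchanged and, by induction on $j$, can only enlarge each $\calA_\delta^j$.
In this example, then, \eqref{eq:suff} holds with $\gamma_u=\omega$ whenever it holds with the original gain.
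We do not claim this ordering in general, and Theorem~\ref{thm:main} also accepts the pointwise minimum of two input bounds.

\section{Conclusion}\label{sec:conc}

We have proved the regulation theorem of \cite{Jang26} from one Gram matrix inequality and one induction.
For Lipschitz NARX systems with noise-free data, the guarantee rests on the continuity of the interpolant at the data points, and not on its distance from a true inverse model.
Like the original theorem, the result does not address measurement noise or the enforcement of input constraints.

\end{document}
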